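# PACE: Exactly Truthful Optimal Design for Strategic Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Best Arm Identification (BAI) when each of $K$ arms reports its own $d$-dimensional feature vector and wants to be selected. With honest reports, optimal design finds a $\zeta$-optimal arm in $\tilde O(d/\zeta^2)$ pulls. Existing guarantees for strategic reports need at least order $K/\zeta^2$ pulls, the cost of ignoring the features. We introduce Peel, Audit and Correct Exactly (PACE). Under Gaussian noise, PACE uses $\tilde O(d/\zeta^2)$ pulls and makes truthful reporting an *exact* Nash Equilibrium on every instance. It uses no payments and does not require the arms to know the reward parameter. We also determine the price of collusion up to logarithmic factors. Exact truthfulness against arbitrary misreports by coalitions of size $m\ge2$ costs $\tilde\Theta(\min\{K,\,dm+\sqrt K\}/\zeta^2)$ pulls. If an inverse-polynomial gain from lying is tolerated, the $\sqrt K$ term disappears, and the upper bound holds for all sub-Gaussian noise. Dominant-strategy truthfulness costs $\Omega(K/\zeta^2)$ pulls already for $d=2$.

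## I. INTRODUCTION

Suppose a laboratory must choose one of $K$ products and can afford $T$ noisy tests. The quality of a product is an unknown linear function of $d$ attributes, which its manufacturer lists on a data sheet. If the sheets are accurate, the laboratory can test $O(d)$ well-chosen products and infer the quality of the rest. However, each sheet then affects the assessment of other products. A manufacturer can lie to promote its own product, or to ensure that a stronger rival is never tested.

Li and Zhong [1] formalized this problem. They showed that a *starvation attack* defeats $G$-optimal design even when the learner checks reports against rewards. Their algorithm MESHA therefore samples uniformly, and its stated guarantee corresponds to a budget of $\tilde O(Kd^2/\zeta^2)$. They ask what strategic robustness must cost. A learner that discards all reports needs only $\tilde O(K/\zeta^2)$ pulls, so the central question is whether self-reported features can reduce the dependence on $K$ at all. We show that they can, and we determine by how much for every coalition size.

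### A. Literature Review

**Best Arm Identification.** Without features, order $K\zeta^{-2}\log(1/\delta)$ pulls are sufficient [2] and necessary [3]. Optimal design replaces $K$ by $d$, up to logarithms, when the features are correct [4], [5].

**Bandits with Strategic Arms.** Braverman et al. [6] considered arms that withhold rewards. For misreported features, OptGTM [7] and COBRA [8] minimize regret and make truthfulness an approximate equilibrium. COBRA judges an arm using the other arms' data, and its bounds depend on how well those arms cover its features. We also use a leave-one-out benchmark, but need no coverage condition. The authors of [7] conjectured that exact truthfulness is incompatible with regret minimization under noise. Our results concern identification, where the closest work is [1].

**Mechanism Design with Verification.** Allocation with limited verification is studied in [9]–[12]. There, an inspection checks one agent's claim. Here, a test of one arm is also used to evaluate others, through reports that may be false. Dughmi et al. [13] obtain exact incentives from samples by exact simulation. Nissim et al. [14] repair approximate incentives by running a punishing mechanism with small probability. PACE uses both ideas.

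**Technical Tools.** We use volumetric spanners [15], [16], the peeling of coresets [17], exponential random shifts [18], and Stefanski's unbiased estimation with imaginary noise [19]. Our random walk is inspired by discrepancy algorithms [20], [21]. Our polynomial approximation is a complex version of that of Newman and Rivlin [22], and our $\sqrt K$ lower bound uses the polynomial method of Nisan and Szegedy [23].

### B. Contributions

- **Truthfulness at the Honest Rate.** PACE makes truthful reporting an exact Nash Equilibrium with $\tilde O(d/\zeta^2)$ pulls (Theorem 7).
- **The Price of Collusion.** We give matching bounds for every coalition size, for both exact and approximate truthfulness (Corollary 10). Misreports are unrestricted, and need not fit any linear model of the rewards.
- **Protection Outside Equilibrium.** PACE competes with the best honest arm even if $m$ arms report arbitrarily. The resulting factor $m$ is necessary (Theorem 8).
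- **Limits of Stronger Requirements.** Dominant-strategy truthfulness forces $\Omega(K/\zeta^2)$ pulls. So does correctness in every equilibrium, when arms see only their own features and send one message from a finite set (Theorem 11).

## II. Problem Formulation

### A. Underlying Dynamics

An *instance* consists of features $x_1,\dots,x_K$ and a parameter $\theta^*$, all in the Euclidean unit ball of $\mathbb R^d$. Let $X$ be the matrix with rows $x_i^\top$, and let $\mu=X\theta^*$. We allow ties among the means. A pull of arm $i$ returns $\mu_i$ plus independent, centered, $1$-sub-Gaussian noise whose law depends only on the arm. *Gaussian noise* means $\mathcal N(0,1)$.

**Protocol 1.**

1. The learner announces a randomized mechanism.
2. Each arm $i$ reports a vector $\tilde x_i$ in the unit ball. The reports form a matrix $\tilde X$.
3. The learner makes at most $T$ adaptive pulls and outputs an arm $i_{\rm out}$.

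In [1], arms may report again in every round. Our mechanisms read only the first reports, and the deviations in our lower bounds repeat one fixed report. Hence all results except Theorem 11(b) also hold for that protocol.

We write $\|\cdot\|$ for the maximum norm on $\mathbb C^K$, $\operatorname{dist}$ for the associated distance, $e_i$ for standard basis vectors, and $\mathrm i=\sqrt{-1}$. Throughout, $0<\zeta\le1$, $0<\delta\le1/4$ and $1\le m\le K$. The symbols $\tilde O$ and $\tilde\Theta$ hide fixed powers of $\log(K/(\zeta\delta))$.

### B. Arm Utility Function and Truthfulness

**Definition 1 (Utility).** The utility $U_i(\tilde X,\mu)$ is the probability that $i_{\rm out}=i$. For $C\subseteq[K]$, let $U_C=\sum_{i\in C}U_i$. We use the same convention for other vectors of winning probabilities.

**Definition 2 (Requirements).** A *$C$-deviation* is a report matrix that agrees with $X$ outside the rows in $C$. A mechanism is:

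- *$(\zeta,\delta)$-PAC* if $\mathbb P(\mu_{i_{\rm out}}\le\max_i\mu_i-\zeta)\le\delta$ on every instance under truthful reports;
- *$m$-resilient* if $\mathbb P(\mu_{i_{\rm out}}\le\max_{i\notin C}\mu_i-\zeta)\le\delta$ for every instance and every $C$-deviation with $|C|\le m$;
- *$(m,\varepsilon)$-truthful* if $U_C(\tilde X,\mu)\le U_C(X,\mu)+\varepsilon$ for every instance and every $C$-deviation with $|C|\le m$.

We abbreviate $(m,0)$-truthful to *$m$-truthful*.

Resilience implies the PAC property. A mechanism is $1$-truthful exactly when truthful reporting is a Nash Equilibrium on every instance. Truthful reporting is then an equilibrium whatever the arms know or believe about $\theta^*$ and about each other.

## III. THE PACE ALGORITHM

If $K<14md$, PACE ignores the reports, pulls each arm $\lceil8\zeta^{-2}\log(2K/\delta)\rceil$ times, and outputs the empirical best arm. This rule meets all our upper bounds, so in this section and its proofs we assume $K\ge14md$.

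For a large absolute constant $c_0$, set
$$
\ell=\Big\lceil c_0\log\frac K{\zeta\delta}\Big\rceil,\qquad w=\frac\zeta{2\ell},\qquad n=\Big\lceil\frac{512\ell}{w^2}\Big\rceil,\qquad R=K\ell,\qquad L=9m\ell .
$$
We call a quantity *polynomial* if it is at most $(K\ell/\zeta)^{c}$, and *negligible* if it is at most $(K\ell/\zeta)^{c}e^{-\ell/2}$. Here $c$ is an absolute constant independent of $c_0$. We choose $c_0$ last, so that each negligible quantity in the proofs is below $\delta$ divided by the polynomial quantity with which it is compared.

The first two stages form a procedure $\mathrm{PA}(E)$. Its input is a subspace $E\subseteq\mathbb R^K$, such as the column space of $\tilde X$. Write $E^C=E+\operatorname{span}\{e_i:i\in C\}$. If $E$ contains the column space of a $C$-deviation, then $\mu\in E^C$.

### A. Peeling the Design

For $A\subseteq[K]$, a *spanner* of $A$ is a set $B\subseteq A$ of size at most $3\dim E$, together with a linear map $\Gamma:\mathbb R^B\to\{a|_A:a\in E\}$. We require that $\Gamma(a|_B)=a|_A$ for all $a\in E$, and that every row of $\Gamma$ has Euclidean norm at most one. Spanners exist by Fact 1. We select them by a fixed rule that depends only on $E$ and $A$.

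Take a spanner of $[K]$, remove its arms, take a spanner of the remaining arms, and continue until there are $2m+1$ disjoint *layers*. Pull each arm in these layers $n$ times. The *score* $s_j$ of an arm in a layer is its empirical mean. For any other arm, each layer predicts its mean by applying that layer's $\Gamma$ to its empirical means, and $s_j$ is the median of these predictions.

**Lemma 3.** If $\mu\in E^C$ and $|C|\le m$, then with probability at least $1-2K(2m+1)e^{-\ell}$ we have $|s_j-\mu_j|\le w/16$ for all $j\notin C$.

### B. Auditing a Shortlist

Accurate scores do not suffice for truthfulness, because a small lie can decide a near tie. We therefore imitate an ideal contest that does not use reports.

Draw $R$ independent *tickets*. Ticket $t$ has a uniformly random owner $J_t\in[K]$ and an independent exponential bonus $b_t$ of mean $w$. Its value is $V_t=Y_t+b_t$, where $Y_t$ is the average of $n$ fresh pulls of $J_t$. The *ideal winner* owns the most valuable ticket. Let $p(\mu)$ be its distribution.

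The audit evaluates only the $L$ tickets with the largest $s_{J_t}+b_t$. It outputs the owner of the most valuable one.

**Lemma 4.** Fix $s$ and $C$ with $|C|\le m$ and $|s_j-\mu_j|\le w/4$ for all $j\notin C$. With probability at least $1-(3R+3)e^{-\ell}$, both of the following hold:

1. If the ideal winner is outside $C$, the audit outputs it.
2. The output has mean greater than $\max_{j\notin C}\mu_j-\zeta$.

Let $H(s,\mu)$ be the output distribution of the audit given $s$, and let $P^E(\mu)$ be that of $\mathrm{PA}(E)$. Put $\eta=(2K(2m+1)+3R+3)e^{-\ell}$. The two lemmas give
$$
\begin{aligned}
|H_i(s,\mu)-p_i(\mu)|&\le\eta &&\text{if }\|s-\mu\|\le w/4,\\
|P^E_C(\mu)-p_C(\mu)|&\le\eta &&\text{if }\mu\in E,\\
P^E_C(\mu)-p_C(\mu)&\le\eta &&\text{if }\mu\in E^C,\ |C|\le m.
\end{aligned}\tag{1}
$$

### C. Exact Correction

Now assume Gaussian noise, and set
$$E=\operatorname{col}(\tilde X)+\mathbb Re_1 .$$
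This subspace does not depend on the report of arm 1. Let $(B,\Gamma)$ be its first layer, and define the residual $\nu(\mu)=\mu-\Gamma(\mu|_B)$.

We will move the winning probabilities exactly onto a target $G$ that deviating arms cannot influence. Let $\varphi$ be the density of $b_t+\mathcal N(0,1/n)$, and let $\omega(v,\mu)=\mathbb P(V_1\le v)$. Define
$$
p_i(\mu)=\ell\int\varphi(v-\mu_i)\,\omega(v,\mu)^{R-1}dv,\qquad
\tilde p_i(\mu)=\ell\int\varphi(v-\mu_i)\,\chi(\omega(v,\mu))\,dv .\tag{2}
$$
The first formula is the distribution of the ideal winner. In the second, $\chi$ is the polynomial of degree $\tilde O(\sqrt K)$ given by Lemma 12. For $i\ge2$, put
$$
G_i=\begin{cases}P_i^{E^{\{i\}}}&\text{if }m=1,\\ \tilde p_i&\text{if }m\ge2,\end{cases}
$$
and let $G_1=1-\sum_{i\ge2}G_i$. When $m=1$, the target of each arm $i\ge2$ does not depend on its own report. When $m\ge2$, no target depends on any report.

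Write $T_1^\star=d/\zeta^2$, and $T_m^\star=(dm+\sqrt K)/\zeta^2$ for $m\ge2$.

**Lemma 5 (Calibration).** There are a negligible $\gamma$ and a number $\rho\in(0,1]$, with $1/\rho$ polynomial, such that the following holds. For each $i\ge2$, a procedure determined by $E$ uses $\tilde O(T_m^\star)$ pulls and returns a real number $\hat c_i$ with $|\hat c_i|\le\gamma$ surely. Its mean $c_i(\mu)$ satisfies
$$
|P_i^E(\mu)+c_i(\mu)-G_i(\mu)|\le\gamma\operatorname{dist}(\mu,E)^2\qquad\text{whenever }\operatorname{dist}(\mu,E)\le\rho .
$$

A penalty will absorb the remaining quadratic error. One pull of each arm in $B$, one further pull of $j$, and added Gaussian noise give $\hat\nu_j\sim\mathcal N(\nu_j,2)$. The statistic $\hat\psi_j=1-\sqrt2e^{-\hat\nu_j^2/4}$ lies in $[-1,1]$ and has mean $\psi(\nu_j)$, where
$$\psi(x)=1-e^{-x^2/8}\ge\tfrac1{10}\min\{x^2,1\}.$$

**Algorithm 1: Peel, Audit and Correct Exactly (PACE).**

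1. Compute $E$, and set $\alpha=\delta/2$.
2. With probability $1-\alpha$, run $\mathrm{PA}(E)$ and return its output.
3. Otherwise, draw $i\in\{2,\dots,K\}$ and $j\in[K]$ uniformly, and compute $\hat c_i$ and $\hat\psi_j$. With $B_j=B\cup\{j\}$, draw the output from
$$
\frac{\mathbf 1}K+\frac{(1-\alpha)(K-1)}\alpha\,\hat c_i\,(e_i-e_1)-\frac{\hat\psi_j}{4K}\Big(\mathbf 1_{B_j}-\frac{|B_j|}K\mathbf 1\Big).\tag{3}
$$

The entries of (3) sum to one, and each is at least $3/(4K)-K\gamma/\alpha\ge0$. Thus PACE always outputs an arm.

### D. Guarantees of PACE

**Theorem 6.** Under sub-Gaussian noise, $\mathrm{PA}(\operatorname{col}\tilde X)$ uses $\tilde O(dm/\zeta^2)$ pulls, is $m$-resilient, and is $(m,\delta/K)$-truthful.

**Theorem 7.** Under Gaussian noise, PACE is $m$-resilient and exactly $m$-truthful. For every report matrix, its number of pulls is surely at most
$$
\tilde O\Big(\frac d{\zeta^2}\Big)\quad\text{if }m=1,\qquad\qquad \tilde O\Big(\frac{dm+\sqrt K}{\zeta^2}\Big)\quad\text{if }m\ge2 .
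$$

### E. Performance Evaluation of PACE

**Table I.** Budgets, omitting $\zeta^{-2}$ and logarithmic factors.

| Algorithm | Budget | Strategic guarantee |
|---|---|---|
| Optimal design [4], [5] | $d$ | None |
| Feature-free elimination [2] | $K$ | Reports are irrelevant |
| MESHA [1] | $Kd^2$ | Stated for every Nash Equilibrium |
| PA | $dm$ | Coalitions of size $m$ gain at most $\delta/K$ |
| PACE, $m=1$ | $d$ | Truthfulness is an exact Nash Equilibrium |
| PACE, $m\ge2$ | $dm+\sqrt K$ | Coalitions of size $m$ gain nothing |

The accuracy guarantee of PACE covers the truthful equilibrium and all profiles with at most $m$ misreports. We do not claim it for every equilibrium. Theorem 11(b) shows an obstacle to such a claim.

## IV. Further Discussion on the Price of Truthfulness

In this section the noise is Gaussian, $d\ge2$, $K\ge4$ and $\delta\le1/40$.

A starvation attack can be mounted against any mechanism: several arms copy the feature of the best arm, and the learner must then search among the copies in each of $d$ directions.

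**Theorem 8.** Suppose a mechanism is $m$-resilient, or is both $(\zeta,\delta)$-PAC and $(m,1/(8K))$-truthful. Then $T\ge\min\{K,dm\}/(12\zeta^2)$.

Exact truthfulness against pairs has a further cost. It forces the winning probabilities under truthful reports to depend on the means alone, at least near zero, and this yields a polynomial that behaves like the OR function.

**Theorem 9.** Every $(\zeta,\delta)$-PAC, $2$-truthful mechanism has $T\ge(\sqrt K-30)/(15\zeta^2)$.

Theorems 6–9, with the feature-free rule for $K<14md$, give the following characterization.

**Corollary 10.** The smallest budget of a $(\zeta,\delta)$-PAC, $m$-truthful mechanism is
$$
\tilde\Theta\Big(\frac{\min\{K,d\}}{\zeta^2}\Big)\ \text{ if }m=1,\qquad\qquad
\tilde\Theta\Big(\frac{\min\{K,\,dm+\sqrt K\}}{\zeta^2}\Big)\ \text{ if }m\ge2 .
$$
For $(m,\delta/K)$-truthfulness, it is $\tilde\Theta(\min\{K,dm\}/\zeta^2)$ for every $m$.

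Two stronger requirements remove the worst-case benefit of features altogether.

**Theorem 11.** Each of the following implies $T\ge K/(4\zeta^2)$.

(a) The mechanism is $(\zeta,\delta)$-PAC, and truthful reporting is optimal for each arm whatever the others report.

(b) Each arm observes only its own feature and sends one initial message from a finite set. For every prior on instances, the failure probability is at most $\delta$ in every Bayes–Nash equilibrium.

## V. Proof Sketch of Theorem 7

The main difficulty is Lemma 5. The function $G_i-P_i^E$ is tiny on $E$, but an unbiased estimator of a tiny function need not be tiny. The lottery (3) needs an estimator that is tiny on *every* sample path and obeys a fixed budget.

Let $\mathcal S(T,\gamma)$ be the class of functions $\mu\mapsto\mathbb E_\mu S$ on $\mathbb R^K$, where $S$ is a complex-valued randomized statistic of at most $T$ adaptive Gaussian pulls and $|S|\le\gamma$ surely. These functions extend to entire functions on $\mathbb C^K$ (Lemma 15). We control them on the strip of width
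$$r_0=\frac1{10\ell\sqrt n}.$$

**Lemma 12.** There is a real polynomial $\chi$ of degree at most $D=O(\ell\sqrt R)$ such that $\tilde p_i\in\mathcal S(n(D+1),\,6\ell\,3^D)$ and
$$
|p_i(z)|\le2\ell,\qquad|\tilde p_i(z)-p_i(z)|\le2\ell e^{-\ell}\qquad\text{whenever }\|\operatorname{Im}z\|\le r_0 .
$$

This estimator of $\tilde p_i$ is exponentially large. The next lemma shrinks a large estimator to the size of the function it estimates. Its cost is additive in the dimension and in the logarithm of the reduction.

**Lemma 13 (Compression).** Let $f\in\mathcal S(T_0,M)$ satisfy $|f(z)|\le\gamma\le M$ whenever $\|\operatorname{Im}z\|\le h$. Let $E$ be a subspace of dimension $k\ge1$. Suppose that $\Phi_*$ and $\kappa=\log(2K\Phi_*)/h$ satisfy
$$\Phi_*\ge2+\kappa^2\big(k+8\log(M/\gamma)+8T_0h^2\big).$$
Then $f$ agrees on $E$ with a member of $\mathcal S\big(\max\{2T_0,\,9\Phi_*+4k+4\},\,2\gamma\big)$.

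We combine these lemmas with a resampling argument that removes inconsistencies from the data. Put $r=r_0/(8\sqrt m)$ and $\rho_0=r/\sqrt K$.

**Lemma 14.** Fix $i\ge2$, and let $F=G_i-P_i^E$. There are $T_1=\tilde O(T_m^\star)$ and a negligible $\gamma_1$ such that, for every $u\in\mathbb C^K$ with $\|u\|\le\rho_0$, the function $F(\cdot+u)$ agrees on $E$ with a member of $\mathcal S(T_1,\gamma_1)$.

Cauchy's formula then gives tiny estimators of the derivatives of $F$. This lets us match $F$ to first order along $E$, which proves Lemma 5. Near $E$, the penalty in (3) dominates the quadratic remainder. Away from $E$, it dominates the negligible gain allowed by (1).

## VI. Conclusion and Future Directions

Self-reported features retain their statistical value, up to logarithms, when truthfulness must be an exact Nash Equilibrium. Protection against coalitions of size $m$ multiplies the dimension by $m$, and making that protection exact adds $\sqrt K$.

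Three limitations remain. The exact correction needs Gaussian noise of known variance, and it would be useful to extend it to bounded rewards. We have not optimized the logarithmic factors, and our dependence on $\log(1/\delta)$ is polynomial rather than linear. Finally, we bound pulls only, and make no claim that the correction can be computed efficiently.

## Appendices

Appendix A collects the tools. Appendix B treats PA. Appendices C–F prove Theorem 7, and Appendix G proves the lower bounds.

### Appendix A: Useful Facts

**Fact 1 ([16, Theorem 3.6]).** A finite family of vectors of rank $k$ has a subfamily of size at most $3k$ such that every vector is a combination of the subfamily with coefficients of Euclidean norm at most one.

To obtain a spanner, apply this to the rows indexed by $A$ of a matrix $W$ with column space $E$. Take $\Gamma=W_AW_B^{+}$, whose rows are the minimum-norm coefficients.

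**Fact 2 ([24]).** For $v_1,\dots,v_K\in\mathbb R^k$, there are $\sigma_j\ge0$, at most $4k$ of them nonzero, with $\sum v_jv_j^\top\preceq\sum\sigma_jv_jv_j^\top\preceq9\sum v_jv_j^\top$.

**Fact 3 (Faber expansion, [25]).** Let $\mathcal L\subset\mathbb C$ be compact and convex with nonempty interior. Let $\Psi$ map $\{|z|>1\}$ conformally onto its complement, fixing $\infty$. An entire function $f$ has an expansion $f=\sum_ka_kF_k$ on $\mathcal L$, where $F_k$ is a polynomial of degree $k$ with $|F_k|\le2$ on $\mathcal L$. For every $t>0$, $|a_k|\le(1+t)^{-k}\max_{|z|=1+t}|f(\Psi(z))|$.

**Fact 4 (Two-constants theorem).** Let $f$ be entire, with $|f|\le M$ on $\{|t|\le3\}$ and $|f|\le\eta\le M$ on $[-3,3]$. Then $|f(\mathrm i)|\le\sqrt{\eta M}$. Indeed, the diameter of the upper half-disc has harmonic measure $1-\frac4\pi\arctan\frac13>\frac12$ at $\mathrm i$.

**Fact 5 (Ehlich–Zeller, Rivlin–Cheney; see [23]).** Let a real polynomial $Q$ take values in $[b_1,b_2]$ at $0,1,\dots,N$, and let $|Q'|\ge c$ somewhere in $[0,N]$. Then $\deg Q\ge\sqrt{cN/(c+b_2-b_1)}$.

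**Fact 6 (Imaginary noise, cf. [19]).** Let $\xi,\xi'$ be independent centered Gaussian vectors with the same covariance. The law of $\xi'+\mathrm i\xi$ is invariant under multiplication by unit complex numbers. By the mean value property, $\mathbb Ef(z+\xi'+\mathrm i\xi)=f(z)$ for every entire $f$ for which the expectation converges absolutely. The same holds conditionally on $\|\xi'+\mathrm i\xi\|\le r$.

**Lemma 15.** Let $f\in\mathcal S(T,\gamma)$ and $f'\in\mathcal S(T',\gamma')$.

(a) We have $ff'\in\mathcal S(T+T',\gamma\gamma')$ and $f+f'\in\mathcal S(\max\{T,T'\},\gamma+\gamma')$. The integral of a measurable family in $\mathcal S(T,\gamma)$ against a measure of mass $\lambda$ lies in $\mathcal S(T,\lambda\gamma)$.

(b) The function $f$ has an entire extension, with $|f(z)|\le\gamma e^{T\|\operatorname{Im}z\|^2/2}$.

(c) For $z\in\mathbb C^K$, we have $f(\cdot+z)\in\mathcal S(2T,\gamma e^{T\|\operatorname{Im}z\|^2})$. Also $\partial_jf\in\mathcal S(2T,e\sqrt T\gamma)$.

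*Proof.* (a) For a product, run the two procedures independently. For a sum or integral, choose one procedure with probability proportional to its bound, and rescale its output.

(b) Let $i_t$ and $r_t$ be the arms pulled and their rewards. The extension is
$$f(z)=\mathbb E_0\Big[S\prod_t\exp\big(z_{i_t}r_t-z_{i_t}^2/2\big)\Big].$$
The modulus of the product is the likelihood ratio at $\operatorname{Re}z$, multiplied by at most $e^{T\|\operatorname{Im}z\|^2/2}$.

(c) Simulate a pull of $i_t$ by averaging two actual pulls and adding $\operatorname{Re}z_{i_t}+g_t$, where $g_t\sim\mathcal N(0,1/2)$. For real $v$, multiplying $S$ by $\prod_t\exp(2v_{i_t}g_t-v_{i_t}^2)$ gives mean $f(\mu+\operatorname{Re}z+v)$. This identity is entire in $v$. At $v=\mathrm i\operatorname{Im}z$, the multiplier has modulus at most $e^{T\|\operatorname{Im}z\|^2}$. For the derivative, apply (a) to Cauchy's formula on a circle of radius $T^{-1/2}$. ∎

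### Appendix B: Proofs of Lemmas 3 and 4 and Theorem 6

*Proof of Lemma 3.* There are at most $K(2m+1)$ empirical means and predictions. Each is sub-Gaussian with variance proxy $1/n$, so it is within $w/16$ of its expectation except with probability $2e^{-\ell}$. This settles the arms in the layers.

For any other $j\notin C$, at least $m+1$ layers avoid $C$. Their predictions have expectation $\mu_j$, because $\mu$ agrees with a vector of $E$ outside $C$. The median is therefore within $w/16$ of $\mu_j$. ∎

*Proof of Lemma 4.* Call a ticket *honest* if its owner is outside $C$, and put $A_t=\mu_{J_t}+b_t$. Consider five events.

1. Every ticket has $|Y_t-\mu_{J_t}|\le w/4$. This fails with probability at most $2Re^{-\ell}$.
2. Every bonus is at most $w\ell=\zeta/2$. This fails with probability at most $Re^{-\ell}$.
3. A fixed best arm outside $C$ owns a ticket. This fails with probability at most $e^{-\ell}$.
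4. Fewer than $6m\ell$ tickets are dishonest. Their number is binomial with mean at most $m\ell$, so this fails with probability at most $(e/6)^{6m\ell}\le e^{-\ell}$.
5. At most $3\ell$ honest tickets have $A_t\ge A_*-w$, where $A_*$ is the largest honest $A_t$.

To bound the failure probability of the last event, condition on the owners, and suppose there are more than $3\ell$ honest tickets. Condition also on the $(3\ell+1)$-th largest honest value $v$ of $A_t$ and on which honest tickets exceed it. Those $3\ell$ values are independent, each conditioned to exceed $v$. Each exceeds $v+w$ with probability at least $1/e$. The event fails only if none does, which has probability at most $(1-1/e)^{3\ell}\le e^{-\ell}$.

Suppose all five events hold, and let $t_*$ be the most valuable honest ticket. Event 1 gives $A_{t_*}\ge A_*-w/2$. Any honest ticket with $s_{J_t}+b_t\ge s_{J_{t_*}}+b_{t_*}$ has $A_t\ge A_{t_*}-w/2\ge A_*-w$. By events 4 and 5, ticket $t_*$ is on the shortlist. This proves the first claim.

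The winning ticket consequently has value at least $V_{t_*}\ge\max_{j\notin C}\mu_j-w/4$. Its owner has mean at least $\max_{j\notin C}\mu_j-w/2-\zeta/2$, which proves the second claim. ∎

*Proof of Theorem 6.* The procedure uses at most $3d(2m+1)n+Ln$ pulls. Lemmas 3 and 4 give resilience. The distribution $p$ does not depend on reports, so (1) bounds the gain of a coalition by $2\eta\le\delta/K$. ∎

### Appendix C: Proof of Lemma 12

**A polynomial on a lens.** Let $\beta=1/\ell$, and let $\mathcal L$ be the closure of
$$\Big\{x\in\mathbb C:\ \Big|\arg\frac{1-x}{1+x}\Big|\le\beta\Big\}.$$
This convex lens contains $[-1,1]$ and lies in the closed unit disc. With $a=2-2\beta/\pi\ge3/2$, its exterior map is
$$\Psi(z)=\frac{1+s^a}{1-s^a},\qquad s=\frac{z-1}{z+1}.$$
Put $t=(4R)^{-1/a}/6$. Since $1/a\le(1+\beta)/2$ and $4R\le e^\ell$, we have $t\ge1/(20\sqrt R)$.

We claim that $|\Psi(z)|\le1+1/R$ on $|z|=1+t$. As $\Psi$ is odd, we may assume $\operatorname{Re}z\ge0$. If $|\Psi(z)|>1$, then $\operatorname{Re}s^a>0$, so $|\arg s|<\pi/3$. It follows that
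$$|s|\le2\operatorname{Re}s=\frac{2(|z|^2-1)}{|z+1|^2}\le6t .$$
Thus $|s^a|\le1/(4R)$, which proves the claim.

By Fact 3, truncating the Faber series of $x^{R-1}$ at degree $D$ gives error at most $2e(1+t)^{-D}/t$ on $\mathcal L$. For some $D=O(\ell\sqrt R)$, we obtain a polynomial $\chi$ with
$$|\chi(x)-x^{R-1}|\le e^{-\ell}\qquad(x\in\mathcal L).\tag{4}$$
Averaging $\chi(x)$ with $\overline{\chi(\bar x)}$ makes the coefficients real.

**An estimator.** Since $|\chi|\le2$ on $[-1,1]$, its Chebyshev coefficients have modulus at most 4. The absolute coefficients of the $k$-th Chebyshev polynomial sum to at most $3^k$. Writing $\chi(x)=\sum_k\chi_kx^k$, we get $\sum_k|\chi_k|\le6\cdot3^D$.

Draw the value $V$ of a ticket owned by $i$, and the values $V_1,\dots,V_D$ of independent ordinary tickets. The statistic $\ell\sum_k\chi_k\mathbf 1\{V_1,\dots,V_k\le V\}$ has mean $\tilde p_i(\mu)$. This proves the membership claim.

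**The strip.** The Gaussian factor in $\varphi$ gives
$$|\varphi(v-z)|\le\varphi(v-\operatorname{Re}z)\,e^{n(\operatorname{Im}z)^2/2}\qquad(z\in\mathbb C).\tag{5}$$
Fix $v$, and let $q(z)=1-\omega(v,z)=K^{-1}\sum_j\int_v^\infty\varphi(v'-z_j)\,dv'$. The exponential bonus gives $q(\mu')\le e^{\|\mu'-\mu\|/w}q(\mu)$ for real $\mu,\mu'$.

Take real $\mu,y$ with $0<\epsilon:=\sqrt n\|y\|\le1/(10\ell)$. Since $n^{-1/2}\le w/22$, every complex $\tau$ with $|\tau|\le1/\epsilon$ satisfies
$$|q(\mu+\tau y)|\le e^{1/22+1/2}q(\mu)\le2q(\mu).$$
By Schwarz's lemma, $q(\mu+\mathrm iy)=q_0(1+h)$, where $q_0=q(\mu)\in(0,1)$ and $|h|\le3\epsilon$. Hence, for $x=\omega(v,\mu+\mathrm iy)$,
$$
\Big|\arg\frac{1-x}{1+x}\Big|=\Big|\arg\frac{1+h}{1-hq_0/(2-q_0)}\Big|\le2\arcsin(3\epsilon)\le10\epsilon\le\beta .
$$
So $x\in\mathcal L$. Both bounds now follow from (2), (4), (5) and $|x|\le1$. ∎

### Appendix D: Proof of Lemma 13

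Choose a $K\times k$ matrix $W$ with column space $E$, and denote its rows by $v_j^\top$. For $y\in\mathbb R^k$, define
$$
\Phi(y)=\frac1K\sum_j\cosh(\kappa\langle v_j,y\rangle),\qquad
V(y)=\frac1K\sum_j\cosh(\kappa\langle v_j,y\rangle)\,v_jv_j^\top\succ0 .
$$
Then $\nabla^2\Phi=\kappa^2V$. The Cauchy–Schwarz inequality and $|\sinh|\le\cosh$ give $\nabla\Phi^\top V^{-1}\nabla\Phi\le\kappa^2\Phi$.

**A complex martingale.** Let $\beta,\beta'$ be independent standard Brownian motions in $\mathbb R^k$. Starting from zero, solve
$$dY_t=V(Y_t)^{-1/2}d\beta_t,\qquad dY'_t=V(Y_t)^{-1/2}d\beta'_t .$$
Stop at the time $\tau$, the smaller of 1 and the first time that $\Phi(Y_t)=\Phi_*$. The coefficients are smooth and $\{\Phi\le\Phi_*\}$ is compact, so the stopped solution exists. Up to time $\tau$, we have $\|WY_t\|\le\log(2K\Phi_*)/\kappa=h$.

The complex quadratic variation of $Y'+\mathrm iY$ vanishes. By Itô's formula, $f(a+WY'_t+\mathrm iWY_t)$ is a local martingale for every real $a$. It is bounded by $\gamma$, so
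$$f(a)=\mathbb E\,f(a+WY'_\tau+\mathrm iWY_\tau).\tag{6}$$
We split this expectation according to the event $O=\{\Phi(Y_\tau)=\Phi_*\}$. This event depends on neither $a$ nor any reward.

**The part on $O$.** The process $\Phi(Y_t)$ starts at 1 and has drift $\kappa^2k/2$. Its quadratic variation up to $\tau$ is at most $\kappa^2\Phi_*$. On $O$, its martingale part reaches $\Phi_*/2$. The exponential martingale inequality gives
$$\mathbb P(O)\le e^{-\Phi_*/(8\kappa^2)}\le\frac\gamma Me^{-T_0h^2}.$$
By Lemma 15(a) and (c), this part of (6) lies in $\mathcal S(2T_0,\gamma)$.

**The part outside $O$.** Condition on a path of $\beta$ outside $O$. Then $\tau=1$ and $Y'_1\sim\mathcal N(0,\Sigma)$. Operator convexity of the inverse gives
$$
\Sigma=\int_0^1V(Y_t)^{-1}dt\succeq\bar V^{-1},\qquad\bar V=\int_0^1V(Y_t)\,dt=\sum_j\lambda_jv_jv_j^\top ,
$$
where $\lambda_j\ge0$ and $\sum_j\lambda_j\le\Phi_*$.

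Apply Fact 2 to the vectors $\sqrt{\lambda_j}(v_j,1)\in\mathbb R^{k+1}$, and put $n_j=\lceil\sigma_j\lambda_j\rceil$. The first $k$ coordinates give $\sum_jn_jv_jv_j^\top\succeq\bar V$. The last coordinate gives $\sum_jn_j\le9\Phi_*+4k+4$. Only finitely many integer allocations meet this bound, so one can be selected measurably.

Pull arm $j$ exactly $n_j$ times. If the mean vector is $a=W\theta$, the least-squares estimator of $\theta$ is Gaussian and unbiased, with covariance at most $\Sigma$. Add independent Gaussian noise to obtain $\hat\theta\sim\mathcal N(\theta,\Sigma)$, and return $f(W\hat\theta+\mathrm iWY_1)$. This statistic is bounded by $\gamma$ for all data. For $a\in E$, its mean is the conditional expectation required in (6).

Lemma 15(a) combines the two parts. ∎

### Appendix E: Proof of Lemma 14

Let $\mathcal E=\{E,E^{\{i\}}\}$ if $m=1$, and $\mathcal E=\{E\}$ otherwise. Put $N=\lceil2\ell/r^2\rceil$. All statistics below are measurable in $u$.

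**Step 1: Data and resampling.** For each $E'\in\mathcal E$, pull every arm in the layers of $\mathrm{PA}(E')$ exactly $2n$ times. In a separate block, pull each arm of $B$ exactly $N$ times. This uses $\tilde O(dm/\zeta^2)$ pulls.

Stack the rewards as $Z\sim\mathcal N(A\mu,I)$, where $A$ is the matrix selecting the pulled arms. Let $\Pi$ be the orthogonal projection onto $AE$. With an independent standard Gaussian vector $Z'$, set
$$Z^*=\Pi Z+(I-\Pi)Z'.$$
This vector has two properties.

- If $\mu=a\in E$, then $Z^*\sim\mathcal N(Aa,I)$.
- For *every* value of $Z$, there is $\hat a\in E$ such that, given $Z$, the vector $Z^*$ is Gaussian with mean $A\hat a$ and covariance at most $I$.

Let $a^*$ be $\Gamma$ applied to the empirical means in the last block of $Z^*$. Draw $\xi\sim\mathcal N(0,\Gamma\Gamma^\top/N)$ independently, and note that each coordinate has variance at most $1/N$. Put
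$$z=a^*+\mathrm i\xi+u,\qquad S_0=\mathbb E\big[p_i(z)\mathbf 1\{\|\xi\|\le r\}\,\big|\,Z\big].$$

**Step 2: An unbiased estimator of $P_i^{E'}(\cdot+u)$.** Fix $E'\in\mathcal E$. For each arm $k$ in its layers, add $\operatorname{Re}u_k+g_k$ to the corresponding empirical mean of $Z^*$, where the $g_k\sim\mathcal N(0,1/(2n))$ are independent. Compute the scores $s$ of $\mathrm{PA}(E')$ from these numbers. With $y=\operatorname{Im}u$, define
$$
\Lambda=\prod_k\exp\big(2\mathrm in\,y_kg_k+ny_k^2\big),\qquad S_{E'}=\mathbb E\big[\Lambda H_i(s,z)\,\big|\,Z\big].
$$
We have $\mathbb E\Lambda=1$ and $|\Lambda|\le e^{nK\rho_0^2}\le e$. Since $H_i(s,\cdot)\in\mathcal S(nL,1)$ and $N\ge8nL$,
$$
|H_i(s,z)|\le e^{nL(\|\xi\|^2+\rho_0^2)},\qquad
\mathbb Ee^{2nL\|\xi\|^2}\le K(1-4nL/N)^{-1/2}\le2K.\tag{7}
$$
In particular, these expectations converge absolutely.

Suppose $\mu=a\in E$. Then $a^*-a$ has the same law as $\xi$ and is independent of $(s,\Lambda,\xi)$. Fact 6 gives
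$$\mathbb E_aS_{E'}=\mathbb E_a[\Lambda H_i(s,a+u)]=P_i^{E'}(a+u).$$
The last equality is the change of measure in the proof of Lemma 15(c), applied to the empirical means of the first stage.

**Step 3: $S_{E'}-S_0$ is negligible for every $Z$.** Condition on $Z$. Every linear estimate used for $s_j$ has variance at most $1/n$. Since $\hat a\in E\subseteq E'$, its mean is within $\sqrt K\rho_0=r$ of $\hat a_j$. Therefore, except with conditional probability $(2K(2m+1)+4K)e^{-\ell}$,
$$\|s-\hat a\|\le w/16+r,\qquad\|a^*-\hat a\|\le r,\qquad\|\xi\|\le r.\tag{8}$$

On this event, consider the entire function
$$t\mapsto(H_i(s,\cdot)-p_i)(\operatorname{Re}z+t\operatorname{Im}z).$$
For real $|t|\le3$, its argument is within $w/16+9r\le w/4$ of $s$, so (1) bounds it by $\eta$. For complex $|t|\le3$, its argument has imaginary part at most $6r\le r_0$, so Lemmas 12 and 15(b) bound it by $4\ell$. Fact 4 yields
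$$|H_i(s,z)-p_i(z)|\le2\sqrt{\ell\eta}.$$

The contribution from the complement of (8) is negligible, by (7), Lemma 12 and the Cauchy–Schwarz inequality. Finally, $\Lambda$ has mean one and is independent of $(Z,z,\xi)$, so inserting it in the definition of $S_0$ changes nothing. Thus $|S_{E'}-S_0|$ is negligible, uniformly in $Z$ and $u$.

If $m=1$, the statistic $S_{E^{\{i\}}}-S_E$ proves the lemma.

**Step 4: The case $m\ge2$.** Let $\xi'$ be an independent copy of $\xi$, and define
$$
\bar p(z')=\mathbb E\big[\tilde p_i(z'+\xi'+\mathrm i\xi)\mathbf 1\{\|\xi\|\le r\}\big],\qquad
\bar S=\mathbb E\big[\tilde p_i(z)\mathbf 1\{\|\xi\|\le r\}\,\big|\,Z\big].
$$
For $a\in E$, we have $\mathbb E_a\bar S=\bar p(a+u)$. Lemma 12 gives $|\bar S-S_0|\le2\ell e^{-\ell}$. Hence $\bar S-S_E$ is a negligible statistic whose mean on $E$ is $(\bar p-P_i^E)(\cdot+u)$.

It remains to estimate $f=(\tilde p_i-\bar p)(\cdot+u)$. The event $\|\xi'+\mathrm i\xi\|\le r$ fails with probability at most $Ke^{-\ell}$. By Fact 6 and the bound $|\tilde p_i|\le3\ell$ on the strip of width $r_0$,
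$$|f(z')|\le6\ell Ke^{-\ell}\qquad\text{whenever }\|\operatorname{Im}z'\|\le r_0/2 .$$
Moreover, $f$ is a signed mixture, of total mass at most 2, of shifts of $\tilde p_i$ with imaginary parts at most $2r$. Lemmas 12 and 15 give $f\in\mathcal S(2n(D+1),M)$ with $\log M=O(D+\ell)$.

Apply Lemma 13 with $h=r_0/2$ and $\Phi_*=c(d+D+\ell)\ell^2/h^2$, where $c$ is a large absolute constant. This number is polynomial, so $\log(2K\Phi_*)\le\ell$ and the hypothesis holds. We obtain a negligible estimator of $f$ on $E$ with $\tilde O((d+\sqrt K)/\zeta^2)$ pulls. Adding $\bar S-S_E$ completes the proof. ∎

### Appendix F: Proofs of Lemma 5 and Theorem 7

*Proof of Lemma 5.* Let $F=G_i-P_i^E$. Lemma 14 at $u=0$ gives $f_0\in\mathcal S(T_1,\gamma_1)$ that agrees with $F$ on $E$. The formula
$$\partial_jF(a)=\frac1{2\pi\rho_0}\int_0^{2\pi}e^{-\mathrm it}F(a+\rho_0e^{\mathrm it}e_j)\,dt$$
gives $f_j\in\mathcal S(T_1,\gamma_1/\rho_0)$ that agrees with $\partial_jF$ on $E$. By taking real parts, we may assume that all these statistics are real.

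Since $\mathbb E[e\sin\hat\nu_j]=\sin\nu_j$, we have $\sin\nu_j\in\mathcal S(|B|+1,e)$. Define
$$c_i=f_0+\sum_{j=1}^K(f_j-\partial_jf_0)\sin\nu_j .$$
Lemma 15 gives $c_i\in\mathcal S(T_2,\gamma_2)$, where $T_2=2T_1+|B|+1$ and $\gamma_2$ is negligible. Let $\hat c_i$ be the real part of the corresponding statistic.

At $a\in E$, we have $\nu(a)=0$, so $c_i(a)=F(a)$. The derivative of $c_i-F$ at $a$ in a real direction $v$ is
$$
\nabla(f_0-F)(a)\cdot v+\nabla(F-f_0)(a)\cdot\nu(v)=\nabla(f_0-F)(a)\cdot\Gamma(v|_B).
$$
This is zero, because $\Gamma(v|_B)\in E$ and $f_0-F$ vanishes on $E$.

Put $\rho=\min\{\rho_0,T_2^{-1/2}\}$. On the complex polydisc of radius $\rho$ around $a$, Lemmas 14 and 15(b) give $|c_i-F|\le\gamma_1+2\gamma_2$. Schwarz's lemma for a double zero yields
$$|(c_i-F)(a+u)|\le(\gamma_1+2\gamma_2)\|u\|^2/\rho^2\qquad(\|u\|\le\rho).$$
Take $\gamma=(\gamma_1+2\gamma_2)/\rho^2$, and let $a$ be a point of $E$ nearest to $\mu$. ∎

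*Proof of Theorem 7.* The budget follows from Lemma 5 and the cost of PA. Under any deviation by at most $m$ arms, the failure probability is at most $\alpha+\eta\le\delta$. This proves resilience.

For truthfulness, put $c_1=-\sum_{i\ge2}c_i$ and $\bar G=(1-\alpha)G+\alpha\mathbf 1/K$. Averaging (3) gives
$$
U-\bar G=(1-\alpha)(P^E+c-G)-\frac\alpha{4K^2}\sum_j\psi(\nu_j)\Big(\mathbf 1_{B_j}-\frac{|B_j|}K\mathbf 1\Big).\tag{9}
$$
Under truthful reports, $\mu\in E$, so $U=\bar G(\mu)$ exactly.

Arm 1 cannot affect $E$, and therefore cannot gain alone. For every other coalition $C$ with $|C|\le m$, the number $\bar G_C(\mu)$ does not depend on the reports of $C$. It suffices to show that $U_C\le\bar G_C(\mu)$ after any $C$-deviation.

After such a deviation, $\mu\in E^C$. If $\nu_j\ne0$, then $C$ must meet $B_j$. As $|B_j|\le3(d+1)+1\le7d$ and $K\ge14md$, this implies
$$|C\cap B_j|-\frac{|C||B_j|}K\ge\frac12 .$$
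Let $\Delta=\operatorname{dist}(\mu,E)$, and note that $\Delta\le\|\nu\|$. Summing (9) over $C$ gives
$$
U_C-\bar G_C\le(1-\alpha)\sum_{i\in C}(P_i^E+c_i-G_i)-\frac\alpha{80K^2}\min\{\Delta^2,1\}.\tag{10}
$$

If $\Delta\le\rho$, Lemma 5 bounds the sum by $2K\gamma\Delta^2$. Here the term for arm 1 is minus the sum of all the other terms. Since $2K\gamma\le\alpha/(80K^2)$, the right side of (10) is nonpositive.

Suppose $\Delta>\rho$. By (1), $P_C^E\le p_C+\eta$. Also, $|G_C-p_C|$ is negligible. For $m=1$, this follows from (1), since $C=\{i\}$ and $\mu\in E^{\{i\}}$. For $m\ge2$, it follows from Lemma 12. Together with $\sum_i|c_i|\le2K\gamma$, these estimates bound the sum in (10) from above by a negligible quantity. That quantity is less than $\alpha\rho^2/(80K^2)$, so the right side is again nonpositive. ∎

### Appendix G: Proofs of the Lower Bounds

We use a standard change of measure, as in [3].

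**Lemma 16.** Let $M\ge2$. Suppose a fixed $T$-pull procedure outputs $i$ under the mean vector $\zeta e_i$ with probability at least $3/4$, on average over $i\in[M]$. Then $T\ge M/(4\zeta^2)$.

*Proof.* Let $n_i$ be the expected number of pulls of $i$ under the mean vector $0$. The divergence from this experiment to the one under $\zeta e_i$ is $\zeta^2n_i/2$. The inequalities of Pinsker and Jensen give $3/4\le1/M+(\zeta/2)\sqrt{T/M}$. ∎

*Proof of Theorem 8.* Relabeling the arms uniformly at random preserves the hypotheses, so we may assume that the mechanism is symmetric. Put $g=\lceil m/2\rceil$ and $M=\min\{\lfloor K/2\rfloor,dg\}\ge2$. Split $[M]$ into at most $d$ groups of size at most $g$. Let $\tilde X$ assign the report $e_k$ to group $k$, and zero to all other arms.

Fix an arm $i$ in group $k$, and let $C_0$ be the rest of that group. Define $X$ by replacing the rows of $\tilde X$ in $C_0$ with zero, and take $\theta^*=\zeta e_k$. Then $\mu=\zeta e_i$, and $\tilde X$ is a $C_0$-deviation. Resilience directly gives $U_i(\tilde X,\mu)\ge3/4$.

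Under the other hypothesis, note that at least $K/2$ arms have true feature zero. By symmetry, each wins with probability at most $2\delta/K$ under truthful reports. Partition $[K]\setminus\{i\}$ into at most $\min\{K,2K/g\}$ sets $S$ of size at most $g$. Since $|S\cup C_0|\le2g-1\le m$,
$$
U_S(\tilde X,\mu)\le U_{S\cup C_0}(\tilde X,\mu)\le U_S(X,\mu)+\frac{2\delta g}K+\frac1{8K}.
$$
Summing over $S$ gives $1-U_i(\tilde X,\mu)\le5\delta+1/8\le1/4$.

In both cases Lemma 16 applies, and $M\ge\min\{K,dm\}/3$. ∎

*Proof of Theorem 9.* **Step 1: Winning probabilities depend only on the means.** Let $X,X'$ differ only in row $j$, with $X\theta=X'\theta=\mu$. Either matrix can be the truth and the other a deviation. The coalition $\{j\}$ shows that $U_j(X,\mu)=U_j(X',\mu)$. The coalition $\{i,j\}$ then gives the same equality for every $U_i$. Changing one row at a time, we conclude that $U(X,X\theta)$ depends only on $\theta$ and $\mu=X\theta$. Call it $f_\theta(\mu)$.

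Suppose $\|\mu\|\le1/2$. For unit vectors $\theta,\theta'$ with $\langle\theta,\theta'\rangle\ge0$, the matrix
$$\frac{\mu(\theta+\theta')^\top}{1+\langle\theta,\theta'\rangle}$$
has rows in the unit ball and maps both vectors to $\mu$. Hence $f_\theta(\mu)=f_{\theta'}(\mu)$. Since $d\ge2$, any two unit vectors can be linked in this way through a third. All unit vectors therefore give one function $f(\mu)$.

If $0<\|\theta\|_2<1$ and $\mu=X\theta$, the matrix $\mu\theta^\top/\|\theta\|_2^2$ has rows in the unit ball. It maps both $\theta$ and a unit vector $\theta+v$, with $v\perp\theta$, to $\mu$. If $\theta=0$, the zero matrix plays this role. Thus
$$U(X,X\theta)=f(X\theta)\qquad\text{for every instance with }\|X\theta\|\le1/2.\tag{11}$$

**Step 2: Taylor coefficients are polynomials.** Choose $S\subseteq[K]$ with $|S|=\lfloor K/2\rfloor$ and $f_S(0)\le1/2$. Given $v,v'\in\mathbb R^K$, apply (11) to a matrix whose first two columns are small multiples of $v$ and $v'$, and whose other columns vanish. Lemma 15(b) shows that $(s,t)\mapsto f_S(sv+tv')$ is analytic near zero.

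Let $a_k(v)$ be the $k$-th Taylor coefficient of $t\mapsto f_S(tv)$. The two-variable expansion shows that $a_k$ restricts to a polynomial of degree at most $k$ on every affine line. Interpolating one coordinate at a time shows that $a_k$ is a polynomial on $\mathbb R^K$. Restricting it to a generic line shows that its total degree is at most $k$.

**Step 3: Truncation.** For $v\in\{0,1\}^K$, let $g_v(t)=U_S(ve_1^\top,tv)$. By Lemma 15(b), this function is entire, with $|g_v(t)|\le e^{T|t|^2/2}$. By (11), its Taylor coefficients are $a_k(v)$. Cauchy's estimate at radius $2\zeta$ gives
$$|a_k(v)|\zeta^k\le2^{-k}e^{2T\zeta^2}.$$
With $k_0=\lceil3T\zeta^2\rceil+5$, the polynomial $\sum_{k\le k_0}a_k(v)\zeta^k$ is therefore within $1/32$ of $g_v(\zeta)\in[0,1]$.

Average this polynomial over the Boolean vectors of weight $j$ supported on $S$. The result is a polynomial $Q(j)$ of degree at most $k_0$, with values in $[-1/32,33/32]$ at $j=0,\dots,|S|$. We have $Q(0)=f_S(0)\le1/2$, while the PAC property gives $Q(1)\ge3/4-1/32$. Fact 5 with $c=7/32$ yields
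$$3T\zeta^2+6\ge k_0\ge\sqrt{7|S|/41}\ge\sqrt K/5 .\qquad∎$$

*Proof of Theorem 11.* (a) Let $x_i=e_1$, let all other true features be zero, and take $\theta^*=\zeta e_1$. Suppose all other arms report $e_1$. If arm $i$ reports $e_2$, the reports and the means are those of a truthful instance with parameter $\zeta e_2$. Arm $i$ then wins with probability at least $1-\delta$. By dominance, it wins at least as often when it reports $e_1$. This holds for every $i$, so Lemma 16 applies with $M=K$ to the profile in which all arms report $e_1$.

(b) Draw $i^*$ uniformly from $[K]$, and independently draw a uniformly rotated orthonormal pair $(v,v')$ in a fixed plane. Give arm $i^*$ the feature $v'$, give all other arms the feature $v$, and set $\theta^*=\zeta v'$. Then $\mu=\zeta e_{i^*}$, and each arm's own feature is independent of $i^*$.

The finite game in which the arms observe nothing has a mixed Nash Equilibrium. It remains an equilibrium when each arm sees its own feature, because that feature carries no information about $i^*$ or about the other arms' messages. In this equilibrium the messages are independent of $i^*$, so Lemma 16 again applies with $M=K$. ∎
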